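\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Db}{\bar{\Delta}}
\newcommand{\Tin}{\cT_{\rm in}}
\newcommand{\Ted}{\cT_{\rm ed}}
\newcommand{\Tco}{\cT_{\rm co}}
\newcommand{\err}{\mathrm{err}}

\title{Manifold Learning: The Price of Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goldberg, Zakai, Kushnir and Ritov gave a sufficient condition for the
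failure of normalized-output manifold-learning algorithms by comparing
the costs of two candidate embeddings. For Local Tangent Space Alignment
(LTSA), we replace it by an asymptotic condition that is necessary and
sufficient, and that concerns the actual output. Let the neighborhoods be
balls of radius $r\to0$ with about $K\gg\log n$ points each, and let the
noise be isotropic with a level $\alpha$ that is small relative to $r$.
We prove that LTSA recovers a uniform sample from an isometrically
embedded domain, up to an affine map, if and only if
$\alpha=o(\min\{K^{1/4}r^{3/2},r^{9/8}\})$. This holds in every dimension
$d\ge2$ and for every aspect ratio. We also identify the limit of the
output below, at, and above the threshold. Far above it, a strip
collapses to a curve if its aspect ratio is greater than $2$, and does
not collapse if the ratio is less than $2$.
\end{abstract}

\section{Introduction}

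High-dimensional observations often depend on only a few parameters, and
manifold learning seeks to estimate these parameters from the
observations alone. Several well-known algorithms do so by summarizing
small neighborhoods in a quadratic cost, which they then minimize over
embeddings with prescribed mean and covariance. Local Tangent Space
Alignment \citep[LTSA,][]{LTSA} is a natural member of this
normalized-output class when the parameters themselves are wanted,
because its cost is designed not to penalize locally affine functions.
We ask how much noise LTSA can tolerate, and what it returns when the
noise is too large.

\citet[Theorem~5.1]{GZKR} gave a condition under which a normalized-output
algorithm assigns a lower cost to a folded curve than to the correct
two-dimensional embedding. The condition requires an elongated domain.
They also argued that noise of a fixed level prevents the convergence of
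LTSA on such domains. The effect of elongation was noticed independently
by \citet{Gerber}, and was later described as a loss of rank by
\citet{ChenMeila}. In the other direction, \citet{SHZ} and
\citet{HuoSmith} obtained sufficient conditions for the convergence of
LTSA by matrix perturbation. One of their assumptions is that the noise
level $\alpha$ is $o(r)$, where $r$ is the neighborhood radius. For the
graph Laplacian, noise of size $o(r)$ is indeed harmless at suitable
radii \citep{AA}.

The closest work on the limit of LTSA is that of Ting and Jordan.
\citet{TJ18} related the algorithm to a fourth-order differential
operator, leaving aside sampling error and the estimation of the tangent
spaces. \citet{TJ20} showed that tangent spaces cannot be estimated once
the neighborhoods shrink into the noise, and observed numerically that
even small noise makes LTSA act like a Laplacian method. To our knowledge,
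neither the noise level at which LTSA breaks down nor the limit of its
output beyond that level has been determined.

Section~\ref{sec:algo} describes the algorithm and the model, and
Section~\ref{sec:quality} defines success. Section~\ref{sec:strip}
evaluates the condition of \citet{GZKR} on a noisy strip and explains
informally where the true threshold comes from.
Section~\ref{sec:general} contains the main theorem and its corollaries.
Section~\ref{sec:remarks} discusses their scope, and the longer proofs
are in the Appendix.

There are two main results. The first is a limit theorem for the output.
Noise adds two terms to the fourth-order cost: a Dirichlet energy and a
penalty on the normal derivative at the boundary, both with explicit
coefficients. The second is the exact threshold that follows. Within our
model, LTSA succeeds if and only if $\alpha=o(\alpha_*)$, where
\begin{equation}\label{eq:star}
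\alpha_*=\min\{K^{1/4}r^{3/2},\;r^{9/8}\}
\end{equation}
and $K$ is the typical number of neighbors. Thus failure does not require
an elongated domain. Moreover, $\alpha=o(r)$ does not guarantee success,
however large the sample is.

\section{Description of the algorithm and the input}\label{sec:algo}

Let $2\le d<D$. The domain $\Omega\subset\R^d$ is either an open box or a
bounded connected open set with smooth boundary. We choose units so that
its volume $|\Omega|$ is one. The map $\psi$ into $\R^D$ is smooth on a
neighborhood of $\overline\Omega$. On $\overline\Omega$ it is injective
and its Jacobian $T(x)$ satisfies $T(x)'T(x)=I$, where a prime denotes
transposition. The input is
\[
p_i=\psi(x_i)+\alpha\xi_i,\qquad i=1,\ldots,n,
\]
where the original sample $x_1,\ldots,x_n$ is uniform on $\Omega$, the
$\xi_i$ are identically distributed, and all these variables are
independent. The noise level $\alpha>0$ and the radius $r$ depend on $n$.
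Let $\omega$ be the volume of the unit ball of $\R^d$ and put
$K=n\omega r^d$. Throughout the paper we assume that
\[
r\to0,\qquad K/\log n\to\infty,
\]
and that one of the following holds.
\begin{itemize}
\item The $\xi_i$ have a fixed, bounded, rotation-invariant law with
covariance $I$, and $\alpha=o(r)$.
\item The $\xi_i$ are standard Gaussian, and $\alpha\sqrt{\log n}=o(r)$.
\end{itemize}

LTSA first forms the neighborhoods $J_i=\{j:|p_j-p_i|\le r\}$. It then
computes the leading $d$-dimensional principal subspace of each set
$\{p_j:j\in J_i\}$. Let $\mathcal A_i$ be the space of affine functions on
$\R^D$ whose gradient lies in this subspace. The cost of $y\in\R^n$ is
\begin{equation}\label{eq:cost}
\Phi(y)=\sum_{i=1}^n\;\min_{\ell\in\mathcal A_i}
\sum_{j\in J_i}\big(y_j-\ell(p_j)\big)^2 ,
\end{equation}
and the cost of a matrix is the sum of the costs of its columns. This is
the cost in \citet{GZKR}, with each projection written as a least-squares
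residual. Finally, the output $\widehat Y=[\hat y_1,\ldots,\hat y_n]'$ is
an $n\times d$ matrix that minimizes $\Phi$ subject to
$\widehat Y'\mathbf 1=0$ and $n^{-1}\widehat Y'\widehat Y=I$. Our results
hold for every choice of minimizer.

\section{Embedding quality}\label{sec:quality}

Following \citet{GZKR}, we ask for recovery only up to an affine map. We
measure it by
\[
\err_n=\min_{A\in\R^{d\times d},\,b\in\R^d}\;
\frac1n\sum_{i=1}^n|\hat y_i-Ax_i-b|^2 ,
\]
and we say that LTSA \emph{succeeds} if $\err_n\to0$ in probability. The
normalization of the output forces the best $A$ to be nonsingular when
$\err_n$ is small.

The criterion of \citet{GZKR} avoids computing the output. Let $d=2$, and
center and rotate the original sample so that its columns
$X^{(1)},X^{(2)}$ are uncorrelated, with variances $\sigma^2>\tau^2$. Put
$Y=(X^{(1)}/\sigma,X^{(2)}/\tau)$. Let $Z$ have the same first column. Its
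second column is the centered, continuous, piecewise linear function of
$X^{(1)}$ with slopes $-1/\rho$ and $\kappa/\rho$ on the two sides of
zero, where $\kappa$ and $\rho$ make the covariance of $Z$ the identity.
The orientation is chosen so that $\kappa\ge1$. Their Theorem~5.1 states
that
\begin{equation}\label{eq:GZKR}
\frac{\kappa^2}{\rho^2}\Big(\bar e^{(1)}+\frac{|N_0|}{n}\,c_a r_{\max}^2\Big)
<\frac{\bar e^{(2)}}{\tau^2}
\quad\Longrightarrow\quad\Phi(Y)>\Phi(Z).
\end{equation}
Here $\bar e^{(j)}=\Phi(X^{(j)})/n$, the set $N_0$ indexes the
neighborhoods that cross the fold, and $r_{\max}$ is their largest
diameter. For LTSA, $c_a$ is the square of the number of neighbors. They
take the inequality $\Phi(Y)>\Phi(Z)$ as the definition of failure.

\section{Analysis of the two-dimensional strip}\label{sec:strip}

The strip shows how the two criteria differ, and it is enough to explain
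the exponents in Eq.~\ref{eq:star}.

\subsection{The costs of the two embeddings}

\begin{prop}\label{prop:strip}
Let $\Omega$ be a rectangle with aspect ratio $L>1$.
\begin{enumerate}
\item[(a)] If $\alpha=o(K^{1/2}r^{3/2})$, the probability that the
hypothesis of Eq.~\ref{eq:GZKR} holds tends to zero.
\item[(b)] If $\alpha/r^{3/2}\to\infty$, then
$\Phi(Y)/\Phi(Z)\to(1+L^2)/5$ in probability.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:strip}. Note that
$r^{3/2}\ll\alpha_*\ll K^{1/2}r^{3/2}$. By part (a), Eq.~\ref{eq:GZKR}
applies only at noise levels that exceed the true threshold by a factor of
order at least $K^{1/4}$. Part (b) shows that sharper estimates of the two
costs would not give the threshold either. If $L>2$ and
$r^{3/2}\ll\alpha\ll\alpha_*$, then $\Phi(Y)>\Phi(Z)$ with probability
tending to one, and yet LTSA succeeds by Corollary~\ref{cor:threshold}
below. The reason is that a vanishing perturbation of $Y$, adapted to the
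noise, removes almost all of its cost.

\subsection{The origin of the threshold}

The discussion in this subsection is informal and is not used in the
proofs. Bending a coordinate function costs about $r^4$ for each term of
the double sum in Eq.~\ref{eq:cost}. Noise matters when it imposes a
comparable unavoidable cost on a linear function. Suppose that the
estimated tangent planes of two overlapping neighborhoods differ by an
angle $\vartheta$. A common point lies at distance about $\alpha$ from the
manifold, so the two planes disagree about its coordinates by
$\alpha\vartheta$. No choice of its output value can satisfy both.

In the interior, sampling error gives $\vartheta\approx\alpha/(r\sqrt K)$
\citep[compare][]{KM}. Setting $\alpha^2\vartheta^2=r^4$ yields
$\alpha=K^{1/4}r^{3/2}$.

Near the boundary there is a second effect, which persists when
$K=\infty$. The ball around $p_i$ is widest at the height of $p_i$ above
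the manifold. Since the neighborhood is one-sided, this correlates the
heights of the neighbors with their distances from the boundary. The plane
is tilted by $\vartheta\approx(\alpha/r)^3$, in a direction determined by
the noise of the center $p_i$. A fraction of order $r$ of the points is
affected, and $r\alpha^2\vartheta^2=r^4$ yields $\alpha=r^{9/8}$.

\section{Analysis for general manifolds}\label{sec:general}

We now return to the general model of Section~\ref{sec:algo}. We define
the limit cost, state the convergence of the output, and derive the
threshold.

\subsection{The limit cost}

We need two constants that depend only on $d$. Let $B$ be the unit ball of
$\R^d$, let $\chi(v)=v1_B(v)$ with first coordinate $\chi_1$, and let
$w(e)=|B\cap(B+e)|/\omega$. For $k=0,1,2$ put
\[
M_k(\varrho,t)=\int_{|u|\le\varrho,\;u_1>-t}u_1^k\,du,\qquad
\dot M_k=\frac{\partial M_k}{\partial\varrho},\qquad
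\theta(t)=\frac{M_0\dot M_1-M_1\dot M_0}{M_0M_2-M_1^2}(1,t).
\]
The derivative $\dot M_k$ is an integral over a spherical cap, and it is
continuous because $d\ge2$. Note that $\theta(t)=0$ for $t\ge1$. Define
\[
c_1=\frac{(d+2)^2}{2\omega^2}\iint w(e)\big(\chi_1(v)-\chi_1(v-e)\big)^2dv\,de,
\qquad
c_2=\frac1\omega\int_0^1\theta(t)^2M_0(1,t)\,dt .
\]
Clearly $c_1>0$. By homogeneity, $\dot M_k(1,0)=(d+k)M_k(1,0)$. Hence the
numerator of $\theta(0)$ is $M_0M_1>0$, and $c_2>0$ as well. The strengths
of the two effects of noise are
\begin{equation}\label{eq:gb}
\gamma_n=(D-d)\,c_1\frac{\alpha^4}{Kr^6},\qquad
\beta_n=(D-d)\,c_2\frac{\alpha^8}{r^9}.
\end{equation}

For a symmetric matrix $H$, let $Q(H)$ be the variance of $u'Hu/2$ when
$u$ is uniform on $B$. Explicitly,
\[
Q(H)=\frac{1}{2(d+2)(d+4)}\Big(|H|_F^2-\frac{(\operatorname{tr}H)^2}{d+2}\Big),
\]
which is positive definite. Let $\nu$ be the inward unit normal of
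$\partial\Omega$. For finite $\gamma,\beta\ge0$ and $f\in H^2(\Omega)$,
define
\begin{equation}\label{eq:limit}
\cE(f)=\frac1{1+\gamma}\Big(\int_\Omega Q(\nabla^2f)
+\gamma\int_\Omega|\nabla f|^2
+\beta\int_{\partial\Omega}(\partial_\nu f)^2\Big).
\end{equation}
If $\gamma<\infty$ and $\beta=\infty$, we drop the last term and restrict
$\cE$ to $H^2_N=\{f\in H^2(\Omega):\partial_\nu f=0\}$. If $\gamma=\infty$,
we put $\cE(f)=\int_\Omega|\nabla f|^2$ on $H^1(\Omega)$, whatever the
value of $\beta$. Outside its domain, $\cE=\infty$.

In each case $\cE$ is a closed form on $L^2(\Omega)$ with discrete
spectrum $0=\lambda_0\le\lambda_1\le\cdots$. Let $\cM$ be the set of maps
$f=(f_1,\ldots,f_d)'$ that minimize $\sum_k\cE(f_k)$ subject to $\int f=0$
and $\int ff'=I$. The components of these maps lie in the
finite-dimensional span of the eigenfunctions with eigenvalue at most
$\lambda_d$. In particular, $\cM$ is compact.

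\subsection{Characterization of the output}

Let $\hat\lambda_0\le\hat\lambda_1\le\cdots$ be the eigenvalues of the
symmetric matrix of the quadratic form $\Phi$.

\begin{thm}\label{thm:main}
Assume that $(\gamma_n,\beta_n)\to(\gamma,\beta)\in[0,\infty]^2$. Then, in
probability,
\[
\frac{\hat\lambda_k}{Kr^4(1+\gamma_n)}\to\lambda_k\quad\text{for every }k,
\qquad\text{and}\qquad
\min_{f\in\cM}\frac1n\sum_{i=1}^n|\hat y_i-f(x_i)|^2\to0 .
\]
\end{thm}

The proof is given in Appendices~\ref{app:prelim}--\ref{app:main}. Every
sequence of parameters has a subsequence to which the theorem applies, so
the theorem covers all the possible limits.

\begin{cor}\label{cor:threshold}
LTSA succeeds if and only if $\alpha=o(\alpha_*)$. If
$(\gamma_n,\beta_n)$ has a limit other than $(0,0)$, then there is a
constant $c>0$ such that $P(\err_n\ge c)\to1$.
\end{cor}

\begin{proof}
By Eq.~\ref{eq:gb}, $\alpha=o(\alpha_*)$ is equivalent to
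$(\gamma_n,\beta_n)\to(0,0)$. In that case $\cE$ vanishes exactly on the
affine functions. Hence $\cM$ consists of affine maps and LTSA succeeds.

Otherwise, pass to a subsequence with limit $(\gamma,\beta)\ne(0,0)$. Then
$\cE(h)>0$ for every nonconstant affine $h$. Suppose that such an $h$ is a
finite combination $\sum_kb_ke_k$ of eigenfunctions. The bilinear form
satisfies $\cE(h,\varphi)=0$ for all $\varphi\in C_c^\infty(\Omega)$.
Therefore $\sum_k\lambda_kb_ke_k=0$, and so $\cE(h)=0$, a contradiction.
Thus the compact set $\cM$ is at positive $L^2$ distance from the affine
maps. On a fixed finite-dimensional space of functions, empirical norms
converge uniformly on bounded sets to $L^2$ norms. The claim now follows
from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Implications for boxes}

On a box, the limit far above the threshold is explicit, and it is the
same whichever effect of noise dominates.

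\begin{cor}\label{cor:box}
Let $\Omega=\prod_k(0,L_k)$ with $L_1\ge\cdots\ge L_d$, and assume that
$\alpha/\alpha_*\to\infty$. Then the output converges as in
Theorem~\ref{thm:main}, with $\cM$ the set of minimizers for the energy
$\int|\nabla f|^2$. If $L_1>dL_2$, then up to an orthogonal transformation
the limit is the curve
\[
x\mapsto\sqrt2\,\big(\cos(\pi x^{(1)}/L_1),\ldots,\cos(d\pi x^{(1)}/L_1)\big)'.
\]
If $L_1<dL_2$, no map in $\cM$ depends on $x^{(1)}$ alone. If $d=2$ and
$L_1<2L_2$, the limit is the injective map
$\sqrt2\,(\cos(\pi x^{(1)}/L_1),\cos(\pi x^{(2)}/L_2))'$, up to an
orthogonal transformation.
\end{cor}

\begin{proof}
Every limit point of $(\gamma_n,\beta_n)$ has $\gamma=\infty$ or
$\beta=\infty$. The eigenfunctions of the Neumann Laplacian are the
products $\prod_k\cos(m_k\pi x^{(k)}/L_k)$, with eigenvalues
$\pi^2\sum_km_k^2/L_k^2$. On their span, which is dense in $H_N^2$, we have
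$\int|\nabla^2f|_F^2=\int(\operatorname{tr}\nabla^2f)^2$. So in either
case $\cE$ is the form of a strictly increasing function of the Neumann
Laplacian, and $\cM$ does not depend on the limit point. The remaining
claims follow by comparing $d\pi/L_1$ with $\pi/L_2$.
\end{proof}

For $d=2$ the critical aspect ratio is therefore $2$, the value that
\citet{GZKR} found for Laplacian Eigenmaps on the strip. Their
Corollary~5.2, which covers LTSA, requires a ratio greater than $4$.

\section{Concluding remarks}\label{sec:remarks}

We asked how much noise LTSA can tolerate. Under the model of
Section~\ref{sec:algo}, the answer is $o(\alpha_*)$. The curvature of the
embedding and the shape of the domain do not affect this rate. The aspect
ratio determines only how the failure looks. Theorem~\ref{thm:main} also
gives a regime, $\gamma_n\to\infty$, in which the Laplacian behavior
observed by \citet{TJ20} provably occurs. It occurs although all the
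estimated tangent spaces converge uniformly to the true ones.

Our improvement of Eq.~\ref{eq:GZKR} is asymptotic and specific to LTSA,
whereas that inequality holds for finite samples and for five algorithms.
We have not treated nearest-neighbor graphs, nonuniform sampling,
anisotropic noise, or noise comparable to $r$. Isotropy is used in an
essential way in the computation of the boundary term, and the exponent
$9/8$ may change without it.

\appendix
\section{Detailed proofs}

We follow the variational approach to spectral convergence of
\citet{GTS}, which combines compactness with matching upper and lower
bounds on the cost. The main work is to find the errors of the estimated
tangent spaces and the part of their cost that no embedding can remove.

\subsection{Notation and sampling estimates}\label{app:prelim}

The constants $c,C>0$ do not depend on $n$. The symbols $o$ and $O$ denote
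deterministic bounds that are uniform in the sample indices. Put
\[
\eps=\alpha/r,\qquad s=\eps/\sqrt K,\qquad\Gamma=1+\gamma_n,\qquad
\Phi_n=\Phi/(nKr^4).
\]
Since $r^2\gamma_n\log n=C\eps^4\log n/K\to0$, we can fix a sequence
$\Lambda\to\infty$ such that
\begin{equation}\label{eq:Lambda}
\Lambda^3r^2(1+\gamma_n\log n)\to0 .
\end{equation}

In the Gaussian case we condition on $\max_i|\xi_i|\le C\sqrt{\log n}$, an
event whose probability tends to one. The $\xi_i$ remain independent and
rotation invariant. Changing $\alpha$ by a factor $1+o(1)$ restores the
covariance $I$. Thus in both cases we may assume that the $\xi_i$ are
uniformly sub-Gaussian and that $\eps|\xi_i|=o(1)$ surely.

The domain is Lipschitz. Hence $B(x,t)\cap\Omega$ contains a ball of
radius $ct$ for $x\in\Omega$ and $t\le1$, and any two points are joined in
$\Omega$ by a path of length at most $C$ times their distance. The Sobolev
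extension, trace and compact embedding theorems hold. Write
$B_i=B(x_i,r)\cap\Omega$ and $V(x)=|B(x,r)\cap\Omega|$. Since $\psi$ is an
injective isometric immersion of $\overline\Omega$,
\begin{equation}\label{eq:sandwich}
\{j:|x_j-x_i|\le(1-o(1))r\}\subset J_i\subset
\{j:|x_j-x_i|\le(1+o(1))r\}.
\end{equation}

Choose $\delta\to0$ with $K\delta^d/\log n\to\infty$. Partition $\Omega$
into the Voronoi cells of a maximal $\delta r$-separated subset. Each cell
$P$ has diameter at most $2\delta r$ and volume at least $c(\delta r)^d$.
Let $\Xi_j=(1,\xi_j')'$. By Bernstein's inequality and a union bound,
there is an event $\cG$, with probability tending to one, on which
\[
\frac1{n|P|}\sum_{x_j\in P}\Xi_j\Xi_j'=I+o(1)\qquad\text{for every cell }P .
\]
All deterministic statements below are made on $\cG$.

Divide each cell into parts of equal volume, one for each of its sample
points \citep[a similar device is used by][]{CGT}. This gives a partition
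of $\Omega$ into sets $P_i\subset B(x_i,2\delta r)$ with
$|P_i|=(1+o(1))/n$. We identify a vector indexed by the sample with the
corresponding step function, and we write $\norm{\cdot}$ for the norm of
$L^2(\Omega)$. Sums over the sample are then Riemann sums with mesh
$o(r)$. For example, $B(x,r)$ contains $(1+o(1))nV(x)$ sample points, and
$|J_i|=(1+o(1))nV(x_i)\asymp K$.

If $\varphi$ is bounded by $C$ and has Lipschitz constant $C/r$ on
$B(x_i,2r)\cap\Omega$, then
\begin{equation}\label{eq:gram}
\frac1K\sum_{j\in J_i\cap J_k}\varphi(x_j)\,\Xi_j\Xi_j'
=\Big(\frac1{\omega r^d}\int_{B_i\cap B_k}\varphi\Big)I+o(1).
\end{equation}
Indeed, $\varphi$ varies by $o(1)$ on each cell. By
Eq.~\ref{eq:sandwich}, apart from cells of total volume $o(r^d)$, a cell
either contributes in full to both sides or contributes to neither. The
exceptional cells contribute $o(1)$, because
$\sum_{x_j\in P}|\Xi_j|^2\le Cn|P|$.

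\subsection{The errors of the estimated tangent spaces}

Let $T_i=T(x_i)$, $\Pi_i=I-T_iT_i'$ and $\eta_i=\Pi_i\xi_i$. Fix $i$ and
put $v_j=(x_j-x_i)/r$. For $|v_j|\le2$, define tangential and normal
coordinates
\begin{equation}\label{eq:coords}
\begin{split}
u_j&=T_i'(p_j-p_i)/r=v_j+\eps T_i'(\xi_j-\xi_i)+O(r),\\
z_j&=\Pi_i(p_j-\psi(x_i))/r=\eps\Pi_i\xi_j+O(r).
\end{split}
\end{equation}
Then $j\in J_i$ if and only if $|u_j|^2+|z_j-\eps\eta_i|^2\le1$.

Let $\Sigma$ be the sample covariance of $(u_j,z_j)$ over $J_i$. By
Eq.~\ref{eq:gram}, its block $\Sigma_{uu}$ is within $o(1)$ of the
covariance of the uniform law on $(B_i-x_i)/r$, so $\Sigma_{uu}\succeq cI$.
The other blocks are $o(1)$. The leading principal subspace is therefore
unique. It is the range of $T_i+\Theta_i$, where $\Theta_i$ maps $\R^d$ to
the normal space at $x_i$ and $|\Theta_i|=o(1)$. Its invariance under
$\Sigma$ means that
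\begin{equation}\label{eq:riccati}
\Sigma_{zu}+\Sigma_{zz}\Theta_i
=\Theta_i\Sigma_{uu}+\Theta_i\Sigma_{uz}\Theta_i .
\end{equation}
Off $\cG$ we use the same definition when the subspace is unique and has
this form, and we set $\Theta_i=0$ otherwise.

Let $t_i=\operatorname{dist}(x_i,\partial\Omega)/r$, and let $\nu_i$ be
the inward normal at the boundary point nearest to $x_i$. Write
$\norm{X}_4=(E[\,|X|^41_{\cG}\mid x_i])^{1/4}$.

\begin{lem}\label{lem:tilt}
(a) If $t_i\ge2$, then $\norm{\Theta_i-\Theta_i^0}_4=o(s)+O(r)$ and
$\norm{\Theta_i^0}_4=O(s)$, where
\[
\Theta_i^0=\frac{(d+2)\eps}{K}\sum_j\eta_j\,\chi\Big(\frac{x_j-x_i}{r}\Big)'.
\]
(b) Let $t_i\le6$. If $\Omega$ is a box, assume that only one facet is
within $6r$ of $x_i$. Then
\[
\norm{\Theta_i-\eps^3\zeta_i\nu_i'}_4=O(s+r),
\]
where $\zeta_i$ is a function of $(x_i,\xi_i)$ that satisfies
$\zeta_i=\theta(t_i)\eta_i+o(|\eta_i|)$.
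\end{lem}

\begin{proof}
Condition on $(x_i,\xi_i)$. We use the following fact, which is obtained
by expanding the fourth power. If $X_j$, $j\ne i$, are independent and
$E|X_j|^k\le Cr^db^k$ for $k=2,4$, then
\begin{equation}\label{eq:fourth}
E\Big|\frac1K\sum_{j\ne i}(X_j-EX_j)\Big|^4\le\frac{Cb^4}{K^2}.
\end{equation}

\emph{Comparison with a flat population.}
For a monomial $q$ of degree at most two in $(u,z)$, let
$m_q=K^{-1}\sum_{j\in J_i}q(u_j,z_j)$. Let $\tilde\xi$ be an independent
copy of the noise, and put
\[
\tilde\eta=\Pi_i\tilde\xi,\qquad
\varrho^2=1-\eps^2|\tilde\eta-\eta_i|^2,\qquad
\tilde t=t_i-\eps\nu_i'T_i'(\tilde\xi-\xi_i),
\]
\[
m_q^*=\frac1\omega\,\tilde E\int_{|u|\le\varrho,\;\nu_i'u>-\tilde t}
q(u,\eps\tilde\eta)\,du .
\]
Here $\tilde E$ is expectation over $\tilde\xi$. In case (a) the
constraint on $\nu_i'u$ is omitted.

The terms $j\ne i$ of $m_q$ have total mean $m_q^*+O(r)$. To see this,
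fix $\xi_j$ and integrate over $v_j$. Dropping the remainders in
Eq.~\ref{eq:coords} changes $q$ by $O(r)$, and it changes membership in
$J_i$ only on a shell of volume $O(r)$. In case (b), replacing
$(\Omega-x_i)/r$ by the half-space $\nu_i'v>-t_i$ changes a volume $O(r)$
within $|v|\le2$. The substitution $u=v+\eps T_i'(\xi_j-\xi_i)$ then gives
$m_q^*$, up to the factor $(n-1)/n=1+O(r)$.

The term $j=i$ is $O(1/K)$, and it is $O(\eps|\xi_i|/K)$ if $q$ contains a
factor of $z$. Eq.~\ref{eq:fourth}, with $b=1$ or $b=\eps+r$, now shows
that $\norm{m_q-m_q^*}_4=O(K^{-1/2}+r)$ for every $q$. If $q$ contains a
factor of $z$, the bound improves to $O(s+r)$, and also $m_q^*=O(\eps)$.

Let $\Sigma^*$ be the covariance computed from the moments $m_q^*/m_1^*$,
and define $\Theta^*$ from $\Sigma^*$ as above. All the moments are
bounded, and $m_1,m_1^*\ge c$. Hence
\[
\norm{\Sigma-\Sigma^*}_4=O(K^{-1/2}+r),\qquad
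\norm{\Sigma_{zu}-\Sigma^*_{zu}}_4=O(s+r).
\]
Eq.~\ref{eq:riccati} for $\Sigma^*$ gives
$|\Theta^*|\le C|\Sigma^*_{zu}|\le C\eps$. Subtract the two versions of
that equation and absorb the terms that are $o(|\Theta_i-\Theta^*|)$. We
obtain
$|\Theta_i-\Theta^*|\le C|\Sigma_{zu}-\Sigma_{zu}^*|+C\eps|\Sigma-\Sigma^*|$,
and therefore $\norm{\Theta_i-\Theta^*}_4=O(s+r)$.

\emph{Part (b).}
The flat population is invariant under a change of sign of the component
of $u$ orthogonal to $\nu_i$. That component is therefore uncorrelated
with $(\nu_i'u,z)$. Its directions form an invariant subspace of
$\Sigma^*$ with eigenvalues at least $c$, which must lie in the leading
subspace. Thus $\Theta^*$ vanishes on $\nu_i^\perp$, and we can write
$\Theta^*=\eps^3\zeta_i\nu_i'$.

Changing the sign of $\tilde\eta$ preserves both $\tilde t$ and the law of
$\tilde\xi$. Moreover,
$\varrho(\tilde\eta)-\varrho(-\tilde\eta)=(2+o(1))\eps^2\tilde\eta'\eta_i$.
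By the mean value theorem and the uniform continuity of $\dot M_k$,
\[
\tilde E\big[\tilde\eta\,M_k(\varrho,\tilde t)\big]
=\eps^2\tilde E\big[\tilde\eta\tilde\eta'\eta_i\,(\dot M_k(1,t_i)+o(1))\big]
=\eps^2\big(\dot M_k(1,t_i)\eta_i+o(|\eta_i|)\big).
\]
Consequently, with all functions evaluated at $(1,t_i)$,
\[
\Sigma^*_{zu}\nu_i=\eps^3\Big(\frac{M_0\dot M_1-M_1\dot M_0}{M_0^2}\,\eta_i
+o(|\eta_i|)\Big),\qquad
\nu_i'\Sigma^*_{uu}\nu_i=\frac{M_0M_2-M_1^2}{M_0^2}+o(1).
\]
Eq.~\ref{eq:riccati} for $\Sigma^*$, applied to $\nu_i$, gives the stated
form of $\zeta_i$.

\emph{Part (a).}
Here $m_1=1+o(1)$ and $\Sigma_{uu}=I/(d+2)+o(1)$. Hence
$\Theta_i=(d+2)\Sigma_{zu}+o(|\Sigma_{zu}|)$, where
$\Sigma_{zu}=m_{zu}/m_1-m_zm_u'/m_1^2$. By symmetry, $m_u^*=0$ and
$m_{zu}^*=0$. By Eqs.~\ref{eq:gram} and~\ref{eq:coords},
$m_z=o(\eps)+O(r)$. The moment bounds above now give
\[
\norm{\Theta_i-(d+2)m_{zu}}_4=o(s)+O(r).
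\]
Finally, $m_{zu}-\Theta_i^0/(d+2)=K^{-1}\sum_{j\ne i}X_j$ with
$X_j=z_ju_j'1_{j\in J_i}-\eps\eta_j\chi(v_j)'$. This average has mean
$m^*_{zu}+O(r)=O(r)$. We have $z_j=\eps\eta_j+O(r)$ and $u_j=v_j+o(1)$,
and the two indicators differ only when $|v_j|=1+o(1)$. So
Eq.~\ref{eq:fourth} applies with $b=o(\eps)+O(r)$, which proves the first
claim. The bound on $\Theta_i^0$ is Eq.~\ref{eq:fourth} with $b=\eps$.
\end{proof}

\subsection{Decomposition of the cost}

Consider any family $\ell=(\ell_i)$ with $\ell_i\in\mathcal A_i$. Write
\[
\ell_i(p)=b_i+g_i'(p-\psi(x_i)),\qquad g_i=(T_i+\Theta_i)a_i,\qquad
h_i(x)=b_i+a_i'(x-x_i),
\]
where $a_i\in\R^d$. The second derivatives of the isometry $\psi$ are
normal to the manifold, and $|\Theta_i|=o(1)$. Taylor's formula therefore
gives
\begin{equation}\label{eq:taylor}
\ell_i(p_j)=h_i(x_j)+\alpha g_i'\xi_j+o(r^2)|a_i|,\qquad j\in J_i .
\end{equation}
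The relation $j\in J_i$ is symmetric. Minimizing over each $y_j$
separately, we obtain
\begin{equation}\label{eq:pairs}
\min_y\frac1{nKr^4}\sum_i\sum_{j\in J_i}(y_j-\ell_i(p_j))^2
=\frac1{2nKr^4}\sum_{i,k}\sum_{j\in J_i\cap J_k}
\frac{(\ell_i(p_j)-\ell_k(p_j))^2}{|J_j|}=:\Psi .
\end{equation}
The minimum is attained when $y_j$ is the mean of $\ell_i(p_j)$ over
$i\in J_j$.

We split $\Psi$ into a bending part $\cB$ and a tilting part $\cT$. Put
$w_{ik}=\int_{B_i\cap B_k}dx/V(x)$, and define
\[
\cB=\frac1{2nKr^4}\sum_{i,k}\int_{B_i\cap B_k}\frac{(h_i-h_k)^2}{V},
\qquad \cT=\frac1n\sum_ia_i'A_ia_i,
\]
\[
A_i=\frac{\alpha^2}{2Kr^4}\sum_kw_{ik}(\Theta_i-\Theta_k)'(\Theta_i-\Theta_k).
\]
Let $\bar h(x)$ be the mean of $h_i(x)$ over those $i$ for which
$x\in B_i$. There are $(1+o(1))nV(x)$ such indices, so
\begin{equation}\label{eq:bend}
\cB=\frac{1+o(1)}{Kr^4}\sum_i\int_{B_i}(h_i-\bar h)^2 .
\end{equation}
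The error terms are controlled by
\[
\Delta_{ik}=\sup_{B(x_i,r)}(h_i-h_k)^2+\alpha^2|g_i-g_k|^2,\qquad
\Db=\frac1{nKr^4}\sum_{|x_i-x_k|\le3r}\Delta_{ik}.
\]
Since $h_i-h_k$ is affine, $r^2|a_i-a_k|^2\le\Delta_{ik}$. Its supremum
and its root mean square, over any balls of radius comparable to $r$
within $Cr$ of $x_i$, are all comparable.

\begin{lem}\label{lem:split}
Uniformly over all families $\ell$,
\[
\Psi=\cB+\cT+o(\Db+\norm a^2),\qquad
\Db\le C\min\{\Psi,\cB+\cT\}+o(\norm a^2).
\]
\end{lem}

\begin{proof}
Let $\widetilde\cT=\alpha^2(2nKr^4)^{-1}\sum_{i,k}w_{ik}|g_i-g_k|^2$. We
first show that
\begin{equation}\label{eq:equiv}
c\Db\le\cB+\widetilde\cT\le C\Db .
\end{equation}
The upper bound holds term by term. If $|x_i-x_k|\le r/2$, then
$B_i\cap B_k$ contains a ball of radius $cr$, so the lower bound holds
term by term for these pairs.

For a pair with $|x_i-x_k|\le3r$, join the two points by a chain of a
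bounded number of points of $\Omega$, with steps at most $r/8$. Replace
each intermediate point, independently, by a uniformly chosen sample point
within $r/8$ of it. There are at least $cK$ choices. Then $\Delta_{ik}$ is
at most $C$ times the expected sum of $\Delta$ over the links, each of
which has length at most $r/2$. Sum over $(i,k)$. A given link receives
weight $O(K^{-2})$ from each of $O(K^2)$ pairs as a middle link, and
weight $O(K^{-1})$ from each of $O(K)$ pairs as an end link. This proves
Eq.~\ref{eq:equiv}.

By Eq.~\ref{eq:taylor}, replacing $\ell_i(p_j)-\ell_k(p_j)$ by
$(h_i-h_k)(x_j)+\alpha(g_i-g_k)'\xi_j$ changes $\Psi^{1/2}$ by
$o(\norm a)$. The new expression is a linear form in $(1,v_j,\xi_j)$ whose
coefficients have squared norm at most $C\Delta_{ik}$. Apply
Eq.~\ref{eq:gram} with $\varphi$ equal to $\omega r^d/V$ times a monomial
in $(x-x_i)/r$. This gives $\Psi=\cB+\widetilde\cT+o(\Db+\norm a^2)$.

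Finally,
\[
g_i-g_k=(\Theta_i-\Theta_k)a_i+(T_i-T_k)a_i+(T_k+\Theta_k)(a_i-a_k),
\]
and $|T_i-T_k|\le Cr$ when $w_{ik}>0$. Hence
$|\widetilde\cT^{1/2}-\cT^{1/2}|\le C\eps(\norm a+\Db^{1/2})$. Both claims
follow from these estimates and Eq.~\ref{eq:equiv}.
\end{proof}

\begin{lem}\label{lem:interp}
For every family $\ell$ there is a function $F\in H^2(\Omega)$ such that
\begin{equation}\label{eq:F}
\norm{\nabla^2F}^2+r^{-2}\norm{\nabla F-a}^2+r^{-4}\norm{F-\bar h}^2\le C\Db
\end{equation}
and, for every $R\ge r$,
\begin{equation}\label{eq:meso}
\int_\Omega\frac1{nR^d}\sum_{k:|x_k-x|\le R}|\nabla F(x)-a_k|^2\,dx\le CR^2\Db .
\end{equation}
Suppose in addition that $\ell$ attains the minima in Eq.~\ref{eq:cost}
for a vector $y$ with $\norm y=O(1)$ and $\Phi_n(y)=O(\Gamma)$. Then
$\Db+\norm a^2=O(\Gamma)$ and $\norm{F-y}\to0$.
\end{lem}

\begin{proof}
Take a smooth nonnegative function supported in $B$ and equal to one on
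$B/2$. Rescale it to the balls $B(x_i,r)$, and divide each copy by the sum
of all copies. This gives a partition of unity $\varphi_i$ on $\Omega$
with $|\nabla^q\varphi_i|\le C/(Kr^q)$ for $q\le2$. Put
$F=\sum_i\varphi_ih_i$. Since $F-h_k=\sum_i\varphi_i(h_i-h_k)$, on $P_k$
we have
\[
|\bar h-h_k|^2+\sum_{q=0}^2r^{2q}|\nabla^q(F-h_k)|^2
\le\frac CK\sum_{i:|x_i-x_k|\le3r}\Delta_{ik}.
\]
Integration gives Eq.~\ref{eq:F}, and also
$\norm{F-b}^2\le Cr^4\Db+Cr^2\norm a^2$.

For $G\in H^1(\Omega)$, subtracting the mean and extending to $\R^d$ shows
that
\[
R^{-d}\iint_{x,\tilde x\in\Omega,\;|x-\tilde x|\le2R}|G(x)-G(\tilde x)|^2
\le CR^2\norm{\nabla G}^2 .
\]
Insert $\nabla F(\tilde x)$ in each term of Eq.~\ref{eq:meso} and average
over $\tilde x\in P_k$. That equation then follows from the last
inequality, with $G=\nabla F$, and from Eq.~\ref{eq:F}.

For $j\in J_i$ we have $b_j=h_j(x_j)$, so
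$|\ell_i(p_j)-b_j|^2\le C\Delta_{ij}+Cr^2|a_i|^2$. Compare $y_j$ with
$b_j$ through $\ell_i(p_j)$ and average over $i\in J_j$. Together with the
bound on $\norm{F-b}$, this gives
\[
\norm{F-y}^2\le Cr^4(\Phi_n(y)+\Db)+Cr^2\norm a^2 .
\]
The interpolation inequality
$\norm{\nabla F}^2\le C(\norm F^2+\norm{\nabla^2F}^2)$ and Eq.~\ref{eq:F}
now yield $\norm a^2\le C(\Gamma+\Db)$. Since $\Psi\le\Phi_n(y)$,
Lemma~\ref{lem:split} yields $\Db\le C\Gamma+o(\norm a^2)$. Hence
$\Db+\norm a^2=O(\Gamma)$, and $\norm{F-y}^2=O(r^2\Gamma)\to0$.
\end{proof}

\subsection{Averaging the tilting cost}

Call a point of $\Omega$ \emph{inner} if its distance from the boundary is
at least $4r$. Any other point is a \emph{corner} point if $\Omega$ is a
box and two facets are within $8r$ of it, and an \emph{edge} point
otherwise. Split $\cT=\Tin+\Ted+\Tco$ according to the type of $x_i$. For
a vector field $\phi$, we write $\Tin(\phi)$ for the value at
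$a_i=\phi(x_i)$, and similarly for the other parts.

Let $\cU$ consist of those cubes of a grid of side $\Lambda r$ that
contain only inner points. Put
$\widetilde A_i=A_i1_{\{|A_i|\le\Lambda\Gamma\}}$.

\begin{lem}\label{lem:average}
Let $\phi$ be a fixed smooth vector field on $\overline\Omega$.
\begin{enumerate}
\item[(a)] $\Tin(\phi)=\gamma_n\norm\phi^2+o_P(\Gamma)$. For each
$U\in\cU$,
\[
\frac1{n|U|}\sum_{x_i\in U}\widetilde A_i=\gamma_nI+o_P(\Gamma),
\]
with probability bounds that are uniform in $U$.
\item[(b)] $\Ted(\phi)=\beta_n\int_{\partial\Omega}(\nu'\phi)^2+o_P(\Gamma+\beta_n)$,
and $\frac rn\sum_{\rm edge}|A_i|^2=O_P((\Gamma+\beta_n)^2)$.
\item[(c)] $\Tco(\phi)=o(1)$. If $\nu'\phi=0$ almost everywhere on
$\partial\Omega$, then $\Ted(\phi)=o_P(\Gamma)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $S$ be the inner region, a cube of $\cU$, or the edge region. Put
$\mu=\Gamma$ in the first two cases and $\mu=(\Gamma+\beta_n)/r$ in the
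third. For $x_i\in S$, define $A_i^0$ by substituting for every $\Theta_k$
in $A_i$, including $\Theta_i$. The substitute is $\Theta_k^0$ in the
first two cases and $\eps^3\theta(t_k)\eta_k\nu_k'$ in the third. Since
$w_{ik}=0$ unless $|x_i-x_k|\le2r$, the corresponding part of
Lemma~\ref{lem:tilt} applies to all the indices involved.

We have $\alpha^2s^2/r^4=O(\gamma_n)$, $\alpha^2\eps^6/r^4=O(\beta_n/r)$
and $\alpha^2r^2/r^4=\eps^2$. Thus, after multiplication by $\alpha/r^2$,
the substitutes are $O(\mu^{1/2})$ and the errors are $o(\mu^{1/2})$ in
the norm $\norm\cdot_4$. On $\cG$, each index has $O(K)$ partners, and
$w_{ik}\le C$. The $2r$-neighborhood of $S$ has volume $O(|S|)$. Applying
the Cauchy--Schwarz inequality to the sum over $k$, and then to the
expected sum over $(i,k)$, gives
\begin{equation}\label{eq:L2}
E\Big[\frac{1_\cG}{n|S|}\sum_{x_i\in S}|A_i|^2\Big]=O(\mu^2),\qquad
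E\Big[\frac{1_\cG}{n|S|}\sum_{x_i\in S}|A_i-A_i^0|^2\Big]=o(\mu^2).
\end{equation}
The first bound proves the second claim of (b). It also shows that the
truncation changes the average in (a) by $O_P(\Gamma/\Lambda)$. By the
second bound, we may work with $A_i^0$.

Condition on a sample $x=(x_1,\ldots,x_n)$ whose cell counts are as in
$\cG$. Then $E[|A_i^0|^2\mid x]\le C\mu^2$. The matrices $A_i^0$ at points
more than $6r$ apart are independent. So the average
$(n|S|)^{-1}\sum_{x_i\in S}A_i^0$, with any bounded weights depending on
$x$, has conditional variance $O(\mu^2r^d/|S|)=o(\mu^2)$. It remains to
compute the conditional means, using
$E[\eta_j'\eta_k\mid x]=(D-d)1_{j=k}$.

For an inner point, write $\chi_{ij}=\chi((x_j-x_i)/r)$ and note that
$w_{ik}=w((x_k-x_i)/r)$. Then
\[
E[A_i^0\mid x]=\frac{(D-d)(d+2)^2\alpha^2s^2}{2r^4}\cdot\frac1{K^2}
\sum_{k,j}w_{ik}(\chi_{ij}-\chi_{kj})(\chi_{ij}-\chi_{kj})'
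=\gamma_n(I+o(1)).
\]
Here the double sum is a Riemann sum. Its limit is a multiple of $I$ by
rotation invariance, and the multiple is given by the definition of $c_1$.
This proves (a).

In the edge region, the conditional mean of
$n^{-1}\sum_i\phi(x_i)'A_i^0\phi(x_i)$ is
\[
\frac{(D-d)\alpha^2\eps^6}{2nKr^4}\sum_{i\ {\rm edge}}\ \sum_{k\ne i}w_{ik}
\Big(\theta(t_i)^2(\nu_i'\phi(x_i))^2+\theta(t_k)^2(\nu_k'\phi(x_i))^2\Big).
\]
The two parts of the double sum differ by $O(nKr^2)$. Indeed,
$\phi(x_i)=\phi(x_k)+O(r)$. If $\theta(t_k)\ne0$, then $t_k<1$, so no
partner of $k$ is inner. Also, only $O(nr^2)$ points are within $2r$ of
the corner region. Next,
\[
\sum_{k\ne i}w_{ik}=(1+o(1))nV(x_i)=(1+o(1))KM_0(1,t_i)/\omega .
\]
In the coordinates given by $t$ and the nearest boundary point, volume is
$r(1+O(r))\,dt$ times surface measure. The Riemann sum therefore equals
\[
\frac{(D-d)\alpha^2\eps^6}{r^3}
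\Big(c_2\int_{\partial\Omega}(\nu'\phi)^2+o(1)\Big),
\]
which proves (b).

For (c), there are $O(nr^2)$ corner points and $|A_i|\le C\alpha^2/r^4$.
Hence $\Tco(\phi)=O(\eps^2)$. If $\nu'\phi=0$ on the boundary, then
$\nu_k'\phi(x_i)=O(r)$ for an edge point $x_i$ and all its partners $k$.
Lemma~\ref{lem:tilt}(b) then gives
$E[1_\cG\Ted(\phi)]\le Cr\,\alpha^2r^{-4}(s+r)^2=O(r\Gamma)$.
\end{proof}

By Lemma~\ref{lem:average}(a), there is a sequence $\delta_1\to0$ such
that each $U\in\cU$ satisfies
\[
\frac1{n|U|}\sum_{x_i\in U}\widetilde A_i\succeq\gamma_n^-I,\qquad
\gamma_n^-=\max\{\gamma_n-\delta_1\Gamma,0\},
\]
with probability at least $1-\delta_1$. Call such a cube \emph{good}, and
let $W$ be the union of the good cubes. By Markov's inequality,
$|\Omega\setminus W|\to0$ in probability. When $\gamma=\infty$ we also need
to know that the good cubes leave no large gaps.

\begin{lem}\label{lem:gaps}
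Let $\gamma=\infty$ and $R=\Lambda r(\log n)^{1/d}$. With probability
tending to one, every ball $B(x,R)$ with $x\in\Omega$ contains good cubes
of total volume at least $cR^d$.
\end{lem}

\begin{proof}
By Eq.~\ref{eq:Lambda}, $R\to0$. It suffices to consider the balls of
radius $R/2$ around the points of an $R/2$-net of $\Omega$, which can be
chosen to have at most $n$ points. Each such ball contains
$l\ge c(R/\Lambda r)^d=c\log n$ cubes of $\cU$, no two of which touch.
Whether a cube is good depends only on the pairs $(x_j,\xi_j)$ with $x_j$
within $4r$ of it. The enlarged cubes are disjoint once $\Lambda>8$.

Replace the sample by a Poisson sample with mean size $n$, keeping all the
parameters in the definitions. The $l$ events become independent. The
total variation distance between the binomial law with parameters $(n,q)$
and the Poisson law with mean $nq$ is at most $q$ \citep{BH}. An enlarged
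cube has volume $o(1)$, so each cube still fails to be good with
probability at most some $\delta_2=o(1)$. The probability that at least
half of them fail is at most $2^l\delta_2^{l/2}$, which is less than
$n^{-3}$ for large $n$. Conditioning the Poisson sample to have exactly
$n$ points multiplies this bound by at most $C\sqrt n$. A union bound over
the net completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\mathcal C$ be the space of polynomials if $\gamma$ and $\beta$ are
finite, and the span of the eigenfunctions of the Neumann Laplacian
otherwise. Its elements are smooth on $\overline\Omega$, and it is dense
in the domain of $\cE$ in the form norm. For $H^2_N$ this holds because
$H_N^2$ is the domain of the Neumann Laplacian, with an equivalent graph
norm. This fact follows from elliptic regularity for a smooth domain, and
from even reflection for a box.

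We first remove the randomness. We use Lemma~\ref{lem:average} for
countably many fields: polynomial fields with rational coefficients, and
gradients of rational combinations of a basis of $\mathcal C$. We also use
the law of large numbers for $(e-\tilde e)^2$, where $e$ runs over an
eigenbasis of $\cE$ and $\tilde e$ over polynomials with rational
coefficients. Besides these, we need only $\cG$, the convergence of
$|\Omega\setminus W|$, and Lemma~\ref{lem:gaps}.

Fix $p_0>0$. A diagonal argument gives events of probability at least
$1-p_0-o(1)$ with the following property. Along every sequence of samples
taken from them, all these statements hold with $o$ and $O$ in place of
$o_P$ and $O_P$. It suffices to prove the theorem along each such
sequence.

\paragraph{Upper bound.}
For $f\in\mathcal C$, choose $b_i=f(x_i)$ and $a_i=\nabla f(x_i)$, and let
$y^f$ attain the minimum in Eq.~\ref{eq:pairs}. The map $f\mapsto y^f$ is
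linear, $y_j^f=f(x_j)+O(r)$, and $\Phi_n(y^f)\le\Psi$.

The sum in Eq.~\ref{eq:bend} can only increase if $\bar h$ is replaced by
another function. Replace it by
$\tilde f=f-r^2\operatorname{tr}\nabla^2f/(2d+4)$. With
$H=\nabla^2f(x_i)$,
\[
(\tilde f-h_i)(x_i+ru)
=\frac{r^2}2\Big(u'Hu-\frac{\operatorname{tr}H}{d+2}\Big)+O(r^3).
\]
Hence $\limsup\cB\le\int Q(\nabla^2f)$. Now apply Lemma~\ref{lem:average}
to $\phi=\nabla f$. For the edge term, use part (b) if $\gamma$ and
$\beta$ are finite, and part (c) otherwise. Together with
Lemma~\ref{lem:split}, this gives
\[
\limsup\Phi_n(y^f)/\Gamma\le\cE(f).
\]
On a finite-dimensional subspace of $\mathcal C$, these nonnegative
quadratic forms have bounded coefficients. The bound therefore extends
from rational combinations to all $f$, uniformly on bounded sets. Write
$\lambda_{n,k}=\hat\lambda_k/(Kr^4\Gamma)$. The min-max principle and the
density of $\mathcal C$ give
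\begin{equation}\label{eq:limsup}
\limsup\lambda_{n,k}\le\lambda_k\qquad\text{for every }k .
\end{equation}

\paragraph{Compactness.}
Let $y=y^{(n)}$ satisfy $\norm y=O(1)$ and $\Phi_n(y)=O(\Gamma)$. We shall
show that every subsequence has a further subsequence along which $y$
converges in $L^2$ to some $f$ and
\begin{equation}\label{eq:liminf}
\liminf\Phi_n(y)/\Gamma\ge\cE(f).
\end{equation}
Take the optimal family $\ell$ and the function $F$ of
Lemma~\ref{lem:interp}. By Lemmas~\ref{lem:split} and~\ref{lem:interp},
\begin{equation}\label{eq:basic}
\cB+\Tin+\Ted+\Tco\le\Phi_n(y)+o(\Gamma),\qquad
\Db=O(\Gamma),\qquad\norm{F-y}\to0 .
\end{equation}
For a good cube $U$ and any $x\in\Omega$, the triangle inequality gives
\begin{equation}\label{eq:cube}
(\gamma_n^-)^{1/2}|\nabla F(x)|\le
\Big(\frac1{n|U|}\sum_{x_k\in U}a_k'A_ka_k\Big)^{1/2}
+\Big(\frac{\Lambda\Gamma}{n|U|}\sum_{x_k\in U}|\nabla F(x)-a_k|^2\Big)^{1/2}.
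\end{equation}

If $\gamma<\infty$, then $F$ is bounded in $H^2$. Along a subsequence it
converges to some $f$, weakly in $H^2$ and strongly in $H^1$.

If $\gamma=\infty$, let $R$ be as in Lemma~\ref{lem:gaps}. Square
Eq.~\ref{eq:cube}, average over the good cubes in $B(x,R)$, and integrate
over $x$. By Eqs.~\ref{eq:meso} and~\ref{eq:Lambda},
\[
\gamma_n^-\norm{\nabla F}^2\le C\Tin+C\Lambda\Gamma R^2\Db=O(\Gamma).
\]
Since $\gamma_n^-/\Gamma\to1$, the sequence $F$ is bounded in $H^1$. Along
a subsequence it converges to some $f$, weakly in $H^1$ and strongly in
$L^2$. In both cases $y\to f$ in $L^2$.

\paragraph{Lower bound for the inner term.}
Use Eq.~\ref{eq:cube} with the cube that contains $x$, and take the norm
of $L^2(W)$. Eq.~\ref{eq:meso} with radius $\sqrt d\,\Lambda r$ gives
\[
(\gamma_n^-)^{1/2}\norm{1_W\nabla F}
\le\Tin^{1/2}+C(\Lambda^3r^2\Gamma\Db)^{1/2}
=\Tin^{1/2}+o(\Gamma^{1/2}).
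\]
Since $|\Omega\setminus W|\to0$, the field $1_W\nabla F$ converges weakly
to $\nabla f$. Hence
\[
\liminf\Tin/\Gamma\ge\frac{\gamma}{1+\gamma}\norm{\nabla f}^2,
\]
where the fraction is read as $1$ when $\gamma=\infty$. This proves
Eq.~\ref{eq:liminf} in that case. In the next two steps $\gamma<\infty$.

\paragraph{Lower bound for the bending term.}
We use the mollification argument that is standard for nonlocal energies
\citep[see][]{Ponce}. By Eq.~\ref{eq:F}, $\bar h\to f$ in $L^2$. Put
$\tilde r=(1-2\delta)r$ and
\[
q_n(G,x)=\frac1{\omega\tilde r^{\,d+4}}\min_{h\ {\rm affine}}
\int_{B(x,\tilde r)}(G-h)^2 .
\]
Fix open sets $\Omega_2\Subset\Omega_1\Subset\Omega$, and a smooth
probability density $\varphi$ with sufficiently small support. For
$x\in P_i\cap\Omega_1$ we have $B(x,\tilde r)\subset B_i$. The functional
$q_n$ is convex in $G$ and commutes with translations. By
Eq.~\ref{eq:bend} and Jensen's inequality,
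\[
(1+o(1))\cB\ge\int_{\Omega_1}q_n(\bar h,x)\,dx
\ge\int_{\Omega_2}q_n(\bar h*\varphi,x)\,dx .
\]
Now $\bar h*\varphi\to f*\varphi$ in $C^3$ near $\overline{\Omega}_2$. By
Taylor's formula, the last integral tends to
$\int_{\Omega_2}Q(\nabla^2(f*\varphi))$. Shrinking the support of
$\varphi$ and then enlarging $\Omega_2$ gives
$\liminf\cB\ge\int_\Omega Q(\nabla^2f)$.

\paragraph{Lower bound for the edge term.}
Let $\phi$ and $\tilde\phi$ be polynomial fields with rational
coefficients, and let $\Ted(\cdot,\cdot)$ denote the bilinear form. Since
the form is nonnegative,
\[
\Ted(a)\ge2\Ted(\phi,\tilde\phi)-\Ted(\phi)+2\Ted(\phi,a-\tilde\phi).
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:average}(b),
\[
\frac{|\Ted(\phi,a-\tilde\phi)|}{1+\beta_n}\le C\sup|\phi|\,
\Big(\frac1{nr}\sum_{\rm edge}|a_i-\tilde\phi(x_i)|^2\Big)^{1/2}.
\]
On a Lipschitz domain, the integral of $|G|^2$ over the points within $5r$
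of the boundary is at most $Cr\norm G\norm G_{H^1}$. Apply this to
$G=\nabla F-\tilde\phi$, and use $\norm{\nabla F-a}^2=O(r^2)$. The
expression in parentheses then has upper limit at most
$C\norm{\nabla f-\tilde\phi}(1+\norm{\tilde\phi}_{H^1})$.

The terms $\Ted(\phi,\tilde\phi)$ and $\Ted(\phi)$ are evaluated by
Lemma~\ref{lem:average}(b) and polarization. Let first $n\to\infty$, then
$\tilde\phi\to\nabla f$ in $H^1$, and finally $\phi\to\nabla f$ in $H^1$.
We obtain
\[
\liminf\frac{\Ted(a)}{1+\beta_n}\ge
\frac\beta{1+\beta}\int_{\partial\Omega}(\partial_\nu f)^2 .
\]
For finite $\beta$, this is the required bound. For $\beta=\infty$, the
fraction on the right is $1$ and the left side is zero, so $f\in H_N^2$.
Adding the three lower bounds in Eq.~\ref{eq:basic} proves
Eq.~\ref{eq:liminf}.

\paragraph{Conclusion.}
Consider the first $k+1$ eigenvectors of $\Phi$, orthonormal in the
empirical inner product. By Eq.~\ref{eq:limsup}, the compactness statement
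applies to them. Their subsequential limits $f_0,\ldots,f_k$ are
orthonormal in $L^2$. By the variational characterization of sums of
eigenvalues and Eq.~\ref{eq:liminf},
\[
\sum_{j\le k}\lambda_j\le\sum_{j\le k}\cE(f_j)
\le\liminf\sum_{j\le k}\lambda_{n,j}.
\]
Together with Eq.~\ref{eq:limsup}, this proves that
$\lambda_{n,j}\to\lambda_j$ for every $j$.

Constants have zero cost, so
$\Phi_n(\widehat Y)/\Gamma=\sum_{j=1}^d\lambda_{n,j}$. Hence every
subsequence of outputs has a further subsequence that converges in $L^2$
to a map $f$ with $\int f=0$, $\int ff'=I$ and
$\sum_j\cE(f_j)\le\sum_{j=1}^d\lambda_j$. That is, $f\in\cM$.

It remains to pass from step functions to values at the sample points. For
a continuous function on $\overline\Omega$ this is immediate, because
$P_i\subset B(x_i,2\delta r)$. The components of $f$ are finite
combinations of eigenfunctions. Approximate these in $L^2$ by polynomials,
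and apply the laws of large numbers fixed at the start of the proof. This
gives $n^{-1}\sum_i|\hat y_i-f(x_i)|^2\to0$ along the subsequence, and the
theorem follows. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:strip}}\label{app:strip}

By the law of large numbers, $\sigma/\tau\to L$, $\kappa\to1$ and
$\rho^2/\sigma^2\to1/4$. On $\cG$ we have $|N_0|\asymp nr$,
$r_{\max}\asymp r$ and $c_a\asymp K^2$.

Let $h$ be an affine function on $\R^2$ with unit gradient $e$, and
consider the $i$-th term of Eq.~\ref{eq:cost} for $y_j=h(x_j)$. Choose
$h_i=h$. By Eqs.~\ref{eq:taylor} and~\ref{eq:gram}, this term is at most
\[
|J_i|\big((1+o(1))\alpha+o(r^2)\big)^2 .
\]
So the right side of the hypothesis of Eq.~\ref{eq:GZKR} is at most
$CK(\alpha^2+r^4)$, while the left side is at least $cK^2r^3$. This
proves (a).

Now let $\alpha/r^{3/2}\to\infty$. The remainder in Eq.~\ref{eq:taylor} is
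$o(\alpha|a_i|)$. By Eq.~\ref{eq:gram}, every choice of $\ell_i$ therefore
costs at least
\[
cKr^2|a_i-e|^2+(1-o(1))|J_i|\alpha^2|a_i|^2 .
\]
Since $\alpha=o(r)$, the minimum of this expression over $a_i$ is
$(1-o(1))|J_i|\alpha^2$. Thus the $i$-th term is $(1+o(1))|J_i|\alpha^2$,
uniformly in $h$ and $i$.

The columns of $Y$ are affine functions of $x$, and so are the columns of
$Z$ on every neighborhood outside $N_0$. Fitting a constant shows that the
neighborhoods in $N_0$ contribute at most $CnKr^3=o(nK\alpha^2)$. Since
$\sum_i|J_i|=(1+o(1))nK$, we obtain
\[
\frac{\Phi(Y)}{nK\alpha^2}=\frac1{\sigma^2}+\frac1{\tau^2}+o_P(1),\qquad
\frac{\Phi(Z)}{nK\alpha^2}=\frac5{\sigma^2}+o_P(1),
\]
which proves (b). \hfill$\square$

\end{document}
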